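\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}

\title{How far must a Koml\'os--Major--Tusn\'ady coupling look ahead?}
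\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much of the future of one random walk must be read in order to construct another within distance $O(\log n)$ of it. The steps lie in $\R^d$ and have mean zero, identity covariance and a finite exponential moment. Suppose that the two step laws first differ in a moment of order $p$, and let $\rho=1+(p-3)2^{p-2}$. The critical lookahead is $n^{1/(2\rho)}$ for the almost sure bound, and $n^{\min\{1,\gamma+1/2\}/\rho}$ for failure probability $n^{-\gamma}$. For the simple random walk and Brownian motion, this gives $n^{1/10}$ for the almost sure bound and $n^{1/5}$ for every $\gamma\geq1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mu\neq\nu$ be probability measures on $\R^d$ with mean zero, identity covariance and a finite exponential moment, meaning that $e^{a|x|}$ is integrable for some $a>0$. Let $X$ and $Y$ be random walks started at $0$ with step laws $\mu$ and $\nu$. These assumptions hold throughout. In the main example, one of the two is Brownian motion at integer times and the other is the simple random walk. The Koml\'os--Major--Tusn\'ady (KMT) theorem gives, for every $K>0$, a constant $C$ and couplings such that
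\begin{equation}\label{eq:KMT}
\PP\Big(\max_{k\leq n}|X_k-Y_k|>C\log n\Big)\leq n^{-K},\qquad n\geq2.
\end{equation}
It also gives a single coupling with $|X_k-Y_k|=O(\log k)$ almost surely. These results are due to \cite{KMT} for $d=1$ and to \cite{Zaitsev} in general. The logarithmic order is optimal \cite{Bartfai}.

The KMT construction works from the coarsest scale to the finest. It reads $X_n$, then $X_{n/2}$, and so on, and it matches conditional quantiles at each stage. For binomial laws, the error of one such matching is bounded by Tusn\'ady's inequality, proved in \cite{BM} and refined in \cite{Massart} and \cite{CP}. The price of this order of construction is that $Y_k$ depends on the distant future of $X$; see for instance the comments in \cite{Szabados}. The coupling therefore cannot be run as the data arrive, and it does not carry stopping times from one walk to the other.

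One can limit the dependence on the future by coupling blocks of length $m$ independently, as in \cite{CR}. The errors at the ends of the blocks then accumulate. Ouimet's form of Tusn\'ady's inequality \cite{Ouimet} displays these errors for the simple random walk. In the bulk, the quantile coupling of a sum of $m$ random signs with $\sqrt m\,Z$, $Z\sim\mathrm{Normal}(0,1)$, has an error whose leading part is a rounding term plus
\begin{equation}\label{eq:Ouimet}
\frac{Z-Z^3}{12\sqrt m}.
\end{equation}
Even without the rounding, $n/m$ independent copies of \eqref{eq:Ouimet} add up to order $\sqrt n/m$. This suggests that \eqref{eq:KMT} requires reading about $\sqrt n$ steps ahead. We show that the correct order is $n^{1/5}$, and we find the answer for every pair $\mu,\nu$.

Given $L:\N\to[0,\infty)$, say that a coupling has \emph{lookahead $L$} if, for every $k$ and with $k'=k+\lfloor L(k)\rfloor$,
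\begin{equation}\label{eq:lookahead}
\text{the steps of $X$ after time $k'$ are independent of }(X_1,\dots,X_{k'},Y_1,\dots,Y_k).
\end{equation}
This holds when $Y_k$ is a function of $X_1,\dots,X_{k'}$ and of auxiliary variables independent of $X$. All our constructions have that form. For constant $L$, condition \eqref{eq:lookahead} is the discrete-time form of the delayed causality used in \cite{BBPSZ} to prove an adapted Donsker theorem. It relaxes the causality of \cite{Lassalle}. Finite lookahead also appears, for a different coupling problem, in \cite{BK}. We know of no published determination of the lookahead that a logarithmic error requires.

Let $p$ be the smallest order at which the moments of $\mu$ and $\nu$ differ. Both laws are determined by their moments, so $3\leq p<\infty$. Put
\begin{equation}\label{eq:T}
\rho:=1+(p-3)2^{p-2},\qquad T=T(L,\Delta):=L^{\rho}\,\Delta^{2^{p-1}}.
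\end{equation}

\begin{theorem}[Critical lookahead for the almost sure KMT theorem]\label{thm:as}
There is a constant $C=C(\mu,\nu)>0$ with the following properties.
\begin{enumerate}
\item[(a)] Some coupling with lookahead $L(k)=k^{1/(2\rho)}(\log k)^{C}$ satisfies $|X_k-Y_k|=O(\log k)$ almost surely.
\item[(b)] Every coupling with lookahead $L(k)=O\big(k^{1/(2\rho)}(\log k)^{-C}\big)$ satisfies
\[
\limsup_{k\to\infty}\frac{|X_k-Y_k|}{\log k}=\infty\quad\text{almost surely}.
\]
\end{enumerate}
\end{theorem}

For a finite horizon $n$ and a constant $L\in\N$, define
\[
\pi(n,L,\Delta):=\inf\PP\Big(\max_{k\leq n}|X_k-Y_k|>\Delta\Big),
\]
where the infimum is over the couplings that satisfy \eqref{eq:lookahead} for all $k\leq n$.

\begin{theorem}[The least failure probability]\label{thm:finite}
For every $K>0$ there is a constant $C=C(\mu,\nu,K)$ such that the following holds whenever $n\geq C$ and $C\log n\leq\Delta\leq\sqrt L$.
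\begin{enumerate}
\item[(a)] If $n\leq T(\log n)^{-C}$, then $\pi(n,L,\Delta)\leq n^{-K}$.
\item[(b)] If $n\geq CT$, then
\[
(\log n)^{-C}\min\Big\{1,\frac{\Delta\sqrt n}{T}\Big\}\leq\pi(n,L,\Delta)\leq(\log n)^{C}\min\Big\{1,\frac{\Delta\sqrt n}{T}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:log}
Fix $\gamma>0$ and a sufficiently large constant $B$. As $n\to\infty$, the smallest $L$ for which $\pi(n,L,B\log n)\leq n^{-\gamma}$ is within a power of $\log n$ of $n^{\min\{1,\gamma+1/2\}/\rho}$.
\end{corollary}

\begin{remark}
Against Brownian motion, the critical lookaheads are as follows, up to logarithms. They do not depend on which of the two processes is given.
\begin{center}
\begin{tabular}{lccc}
standardized steps & $p$ & almost sure bound & \eqref{eq:KMT} with $K\geq1/2$\\ \hline
biased coin, Poisson, exponential & $3$ & $n^{1/2}$ & $n$\\
fair coin, uniform & $4$ & $n^{1/10}$ & $n^{1/5}$\\
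$0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$ & $6$ & $n^{1/98}$ & $n^{1/49}$
\end{tabular}
\end{center}
For skewed steps, every coupling that satisfies \eqref{eq:KMT} with $K\geq1/2$ thus looks as far ahead as the dyadic one, up to logarithms. Theorem~\ref{thm:finite} also exhibits a jump. As $n$ crosses a polylogarithmic window around $T$, the least failure probability rises from at most $n^{-K}$ to about $\Delta/\sqrt n$.
\end{remark}

\begin{remark}
The range $\Delta\leq\sqrt L$ is essentially the one in which looking ahead matters, since delaying a walk by $L\geq\log n$ steps moves it by only $O(\sqrt{L\log n})$ with high probability. We have not optimized the powers of $\log n$. We also do not claim the exponential form \eqref{eq:uniformKMT} of the KMT inequality, for all $x$ at once, with a short lookahead.
\end{remark}

\section{Our approach}\label{sec:approach}

The first step is to follow $X$ with very high probability for almost $T$ steps.

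\begin{proposition}\label{prop:upper}
For every $K>0$ there is a constant $C$ such that the following holds. Let $n\geq C$, let $C\log n\leq\Delta\leq\sqrt L$, and let $\ell\leq\min\{n,T(\log n)^{-C}\}$ be a positive integer. Then $(Y_k)_{k\leq\ell}$ can be constructed from $(X_k)_{k\leq\ell}$ and independent auxiliary variables, with lookahead $L$, so that
\[
\PP\Big(\max_{k\leq\ell}|X_k-Y_k|>\Delta\Big)\leq n^{-K}.
\]
\end{proposition}

We cut time into blocks of length $m\approx L/2$ and divide distances by $\sqrt m$. The tolerance becomes $\delta\approx\Delta/\sqrt m$, and the cumulants of the block sums differ by order $\varepsilon=m^{1-p/2}$. Between the finished part of $Y$ and the unread part of $X$ we keep one nearly Gaussian block, called the \emph{draft}. At each stage, the draft followed by a new block of $X$ is exchanged for a new block of $Y$ followed by a new draft. The exchange moves the path by $O(\delta)$ and leaves both of its ends fixed. Each piece of the path is moved at most twice, so errors do not accumulate.

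To keep the ends fixed, the total increment must have essentially the same law before and after the exchange. We arrange this by letting the conditional law of the draft depend on the finished part of $Y$. Suppose that its increment has Laplace transform $e^{\theta\cdot\theta/2}(1+u(\theta))$ before the exchange, and $e^{\theta\cdot\theta/2}(1+u^+_y(\theta))$ afterwards. Here $x$ and $y$ are the increments of the new blocks of $X$ and $Y$. The requirement is
\begin{equation}\label{eq:balance}
\EE\big[e^{\theta\cdot y}(1+u^+_y(\theta))\big]=(1+u(\theta))\,\EE e^{\theta\cdot x}.
\end{equation}

The following informal count explains the value of $T$. In \eqref{eq:balance}, a drift in the terms of degree $r$ of $u$ must be offset by noise of the same size in degree $r-1$. The mismatch in degree $p$ thus puts noise of size $\varepsilon$ in degree $p-1$. Keeping a term with noise $\sigma$ below $\delta$ takes a restoring drift of size $\sigma^2/\delta$, which becomes the noise one degree lower. So the ratio $\sigma/\delta$ is squared $p-2$ times on the way down to degree one. There no restoring drift is possible, and the tolerance is reached after $(\delta/\varepsilon)^{2^{p-1}}\approx T/m$ blocks.

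The second step goes beyond time $T$. We repeat Proposition~\ref{prop:upper} in successive rounds, and cancel the error left by each round with a small bias in the steps of the next. The resulting process has relative entropy about $n\Delta^2/T^2$ with respect to the law of $Y$. A sequential form of rejection sampling restores the exact law, and fails with probability at most about $\Delta\sqrt n/T$.

The third step shows that no coupling does better. Conditional moments of $X-Y$ obey an identity of the same type as \eqref{eq:balance} under any coupling with lookahead $L$. This gives the following bound.

\begin{proposition}\label{prop:lower}
Let $1\leq\Delta\leq\sqrt L$. Consider a coupling with constant lookahead $L\in\N$ up to time $n$, and let $\eta=\PP(\max_{k\leq n}|X_k-Y_k|>\Delta)$. Then
\begin{equation}\label{eq:lower}
(1-\eta)^{2^{p-1}}\leq C\,T\bigg(\frac1n+\frac{\eta\log^{p+1}(e/\eta)}{\Delta\sqrt n}\bigg),
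\end{equation}
where $C=C(\mu,\nu)$, and the last term is read as $0$ if $\eta=0$.
\end{proposition}

\begin{remark}
Prescribing the conditional law of a hidden state given the observed path is the device of Rogers and Pitman \cite{RP}, and our laws for the draft are truncated Gram--Charlier series. Fixing the ends would normally call for a KMT theorem for bridges. Such theorems are available for random signs \cite{Chatterjee} and under regularity assumptions on the steps \cite{DW}. Because half of our bridge is the Gaussian draft, the unconditioned theorem, Cram\'er's exponential tilting and Gaussian isoperimetry are enough. This is why we need no regularity of $\mu$ and $\nu$.
\end{remark}

\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ depend only on $\mu$, $\nu$ and $K$ unless stated otherwise, and may change from line to line. We write $\phi$ for the standard normal density on $\R^d$ and $\Phi$ for the standard normal distribution function on $\R$. A \emph{block} is a path $\omega=(\omega_k)_{k\leq m}$ in $\R^d$ with $\omega_0=0$. Its endpoint is $\bar\omega=\omega_m$, and $\|\omega\|_\infty=\max_k|\omega_k|$. Concatenation of paths is denoted by $\oplus$. A \emph{$\mu$-block} has the law of $(X_k/\sqrt m)_{k\leq m}$, and $\nu$-blocks and Gaussian blocks are defined in the same way. To \emph{reweight} a law is to multiply it by a positive function and normalize.

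We use the following known facts.

\emph{The KMT inequality with uniform constants} (\cite{Zaitsev}; see \cite{Sakhanenko} for $d=1$). Let $S$ be a random walk whose steps $\xi$ have mean zero and identity covariance, and satisfy $\EE e^{a|\xi|}\leq b$. For $m\geq2$, it can be coupled with a standard Gaussian walk $W$ so that
\begin{equation}\label{eq:uniformKMT}
\PP\Big(\max_{k\leq m}|S_k-W_k|>C(\log m+x)\Big)\leq e^{-x},\qquad x\geq0,
\end{equation}
where $C$ depends only on $a$, $b$ and $d$.

\emph{Burkholder's inequality} \cite{Burkholder}, followed by Minkowski's. For martingale differences $\xi_i$ in a Hilbert space,
\begin{equation}\label{eq:Burkholder}
\Big\|\sum_i\xi_i\Big\|_{L^q}\leq q\Big(\sum_i\|\xi_i\|_{L^q}^2\Big)^{1/2},\qquad q\geq2.
\end{equation}

\emph{Bernstein's inequality.} Uniformly in $m$, the endpoint $x$ of a $\mu$-block or $\nu$-block satisfies
\begin{equation}\label{eq:tails}
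\|x\|_{L^q}\leq Cq\quad(q\geq1),\qquad\PP(|x|>z)\leq Ce^{-cz^2}\quad(0\leq z\leq\sqrt m).
\end{equation}

Couplings that keep two paths within distance $r$ with high probability can be chosen measurably in any parameters, at the cost of doubling $r$. Indeed, one can take an optimal coupling for a continuous cost that rises from $0$ at distance $r$ to $1$ at distance $2r$, and use \cite[Corollary~5.22]{Villani}. We do this without further comment.

We begin by showing that a small change of density can be undone by a small displacement, uniformly in $m$.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ be a Gaussian law on blocks under which each $\omega_k$ has covariance at most the identity, and let $g=\bar\omega-\int\bar\omega\,\rd\Gamma$. Let $h$ be a probability density with respect to $\Gamma$ such that $|h-1|\leq\delta(1+|g|)$, where $0<r:=20d\delta\leq1$. Then $\omega\sim h\Gamma$ and $\omega'\sim\Gamma$ can be coupled so that
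\[
\PP(\|\omega-\omega'\|_\infty>r)\leq e^{-1/(2r^2)}.
\]
\end{lemma}

\begin{proof}
Let $E$ be a closed set and $E^r$ its closed $r$-neighborhood. By Strassen's theorem \cite{Strassen}, it suffices to prove that
\[
(h\Gamma)(E)\leq\Gamma(E^r)+e^{-1/(2r^2)}.
\]
We may assume that $\Gamma(E)=\Phi(z)$ with $-\infty<z\leq1/r$, the other cases being immediate.

Let $E'$ be whichever of $E$ and its complement has measure $\Phi(-|z|)$. This measure is at most $2\Phi'(z)$. The positive and negative parts of each coordinate of $g$ have integral at most $\Phi'(z)$ over $E'$, by comparison with a half-space of the same measure. Since $h-1$ has mean zero,
\[
(h\Gamma)(E)-\Gamma(E)\leq\delta\int_{E'}(1+|g|)\,\rd\Gamma\leq4d\delta\,\Phi'(z).
\]
The law $\Gamma$ is the image of a standard Gaussian law under an affine map that is $1$-Lipschitz from the Euclidean norm to $\|\cdot\|_\infty$. The Gaussian isoperimetric inequality \cite{Borell} therefore gives $\Gamma(E^r)\geq\Phi(z+r)$. Finally, $z\leq1/r$ and $r\leq1$ imply
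\[
\Phi(z+r)-\Phi(z)\geq e^{-3/2}r\,\Phi'(z)\geq4d\delta\,\Phi'(z).\qedhere
\]
\end{proof}

From here to the end of the proof of Proposition~\ref{prop:upper}, $n$ is sufficiently large and $R:=\log n$. The next three lemmas assume that
\begin{equation}\label{eq:standing}
m\leq n,\qquad R/\sqrt m\leq\delta\leq1/R.
\end{equation}
Let $\Gamma_s$ be the law of a Gaussian block $\omega$ reweighted by $\phi(s-\bar\omega)$. It is the conditional law of either of two independent Gaussian blocks, given that their endpoints add up to $s$.

\begin{lemma}\label{lem:pinned}
Fix $B>0$. Let $|s|\leq B\sqrt R$, and let $w:\R^d\to[1-B\delta,1+B\delta]$ be measurable. Reweight the law of a $\mu$-block or $\nu$-block $\cX$ by $\phi(s-\bar\cX)w(\bar\cX)$. The result can be coupled with $\Gamma_s$ within distance $C\delta$, outside an event of probability $Cn^{-K}$. Here $C$ may also depend on $B$.
\end{lemma}

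\begin{proof}
As a function of $x$, $\phi(s-x)$ is proportional to $e^{s\cdot x/2}\phi(x-s/2)$. The first factor tilts each step exponentially with parameter $\tau=s/(2\sqrt m)$, which is small by \eqref{eq:standing}. The tilted steps are i.i.d., with mean $\tau+O(|\tau|^2)$, covariance $I+O(|\tau|)$ and a uniformly bounded exponential moment.

Apply \eqref{eq:uniformKMT} to the standardized tilted steps. This couples the tilted walk $X$ with a Gaussian walk $W$ so that, on an event $\Omega$ of probability at least $1-n^{-K}$, we have $\max_{k\leq m}|W_k|\leq C\sqrt{mR}$ and
\[
\max_{k\leq m}|X_k-k\tau-W_k|\leq C\big(R+m|\tau|^2+|\tau|\sqrt{mR}\big)\leq CR.
\]
Put $\cX_k=X_k/\sqrt m$, $\omega_k=(W_k+k\tau)/\sqrt m$ and $g=\bar\omega-s/2$. On $\Omega$,
\[
\|\cX-\omega\|_\infty\leq C\delta,\qquad|g|\leq C\sqrt R.
\]
Reweighting this probability space by $\phi(g)$ gives $\omega$ the law $\Gamma_s$, under which $g$ is centered. Reweighting it by $\psi=\phi(\bar\cX-s/2)w(\bar\cX)$ gives $\cX$ the law in the statement.

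Let $\tilde\psi=\psi$ on $\Omega$ and $\tilde\psi=\phi(g)$ elsewhere. Since $\delta|g|\leq C$ on $\Omega$,
\[
\Big|\frac{\tilde\psi}{\phi(g)}-1\Big|\leq C\delta(1+|g|),\qquad\text{and hence}\qquad\EE\tilde\psi=(1+O(\delta))\,\EE\phi(g).
\]
Here $\EE\phi(g)=(4\pi)^{-d/2}$, and both $\psi$ and $\tilde\psi$ are bounded. Now reweight by $\tilde\psi$. The complement of $\Omega$ has probability at most $Cn^{-K}$. The law of $\cX$ is within $Cn^{-K}$ of the required law in total variation. The law of $\omega$ is $h\Gamma_s$ with $|h-1|\leq C\delta(1+|g|)$. Correct the law of $\cX$ by a maximal coupling, and that of $\omega$ by Lemma~\ref{lem:gauss}. The second correction fails with probability at most $e^{-cR^2}$, because $\delta\leq1/R$.
\end{proof}

Next we solve \eqref{eq:balance}. Let $\varepsilon=m^{1-p/2}$. In addition to \eqref{eq:standing}, assume that
\begin{equation}\label{eq:zeta}
\zeta:=R^{p+10}\varepsilon/\delta\leq1,
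\end{equation}
and define damping rates $\lambda_r:=R^{-10}\zeta^{2^{p-r}}$ for $1\leq r\leq p-1$. They are nondecreasing in $r$, and
\begin{equation}\label{eq:rates}
\lambda_{r+1}=R^{-5}\sqrt{\lambda_r}\quad(r\leq p-2),\qquad\lambda_{p-1}\leq R^{-5}\sqrt{\lambda_{p-1}}=\varepsilon R^p/\delta.
\end{equation}

Let $\cH$ be the Hilbert space of real power series $u=\sum_{|\alpha|\geq1}u_\alpha\theta^\alpha$ in $d$ variables, with norm
\[
\|u\|^2=\sum_\alpha u_\alpha^2R^{2|\alpha|}.
\]
We use the same norm for series with a constant term and for vectors of series. It is the $L^2$ norm on the torus $\{|\theta_i|=R\}$. Hence multiplication by a function analytic near the polydisc $\{|\theta_i|\leq R\}$ has operator norm at most the supremum of its modulus there. For $r\leq p-2$, let $\Pi_r$ be the projection onto the terms of degree $r$. Let $\Pi_{p-1}$ be the projection onto all terms of degree at least $p-1$. Set
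\[
\cD:=\sum_{r=2}^{p-1}\lambda_r\Pi_r,
\]
so that the terms of degree one are not damped.

For $v\in\cH$, collect the monomials whose first variable is $\theta_i$, divide their sum by $\theta_i$, and call the result $(\mathsf Sv)_i$. Then $\theta\cdot\mathsf Sv=v$ and $\|\mathsf Sv\|=\|v\|/R$. All dot products are bilinear.

Let $M_\mu$ and $M_\nu$ be the Laplace transforms of the endpoints of a $\mu$-block and a $\nu$-block. Thus $\log M_\nu(\theta)=m\Lambda_\nu(\theta/\sqrt m)$, where the cumulant generating function $\Lambda_\nu$ is analytic near $0$, and similarly for $\mu$. Define
\[
F:=\frac{M_\mu}{M_\nu}-1,\qquad G(\theta):=\int_0^1\nabla^2\Lambda_\nu(t\theta/\sqrt m)\,\rd t.
\]
The series $F$ has no terms of degree less than $p$, and $|F|\leq C\varepsilon R^p$ on the polydisc. The matrix $G$ is symmetric, equals $I+O(R/\sqrt m)$ on the polydisc, and satisfies $\nabla M_\nu=M_\nu G\theta$. For $u\in\cH$ and $y\in\R^d$, put
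\begin{equation}\label{eq:update}
a(u):=G^{-1}\mathsf S\big[(1+u)F+\cD u\big],\qquad u_y^+:=u-\cD u+y\cdot a(u).
\end{equation}
The bracket has no terms of degree less than two, so $u^+_y\in\cH$. If $y$ is the endpoint of a $\nu$-block, then in the open polydisc
\[
\EE\big[e^{\theta\cdot y}(1+u_y^+)\big]=(1+u-\cD u)M_\nu+a(u)\cdot\nabla M_\nu=(1+u)(1+F)M_\nu=(1+u)M_\mu.
\]
This is \eqref{eq:balance}.

We also have
\begin{equation}\label{eq:noise}
\|\Pi_ra(u)\|\leq R^{-5}\delta\sqrt{\lambda_r}\qquad\text{for }\|u\|\leq\delta\text{ and }1\leq r\leq p-1.
\end{equation}
Indeed, for $r\leq p-2$, only the terms of degree at most $r+1<p$ of the bracket in \eqref{eq:update} contribute. They all come from $\cD u$, so $\|\Pi_ra(u)\|\leq2\lambda_{r+1}\delta/R$. For $r=p-1$, we use $\|a(u)\|\leq C(\varepsilon R^p+\lambda_{p-1}\delta)/R$. In both cases \eqref{eq:rates} gives \eqref{eq:noise} for large $n$.

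\begin{lemma}[Stability]\label{lem:stable}
Let $y_1,y_2,\dots$ be the endpoints of independent $\nu$-blocks. Set $u^{(0)}=0$ and $u^{(j)}=(u^{(j-1)})^+_{y_j}$. If $N\leq\min\{n,\zeta^{-2^{p-1}}\}$, then
\[
\PP\Big(\max_{j\leq N}\|u^{(j)}\|>\delta/2\Big)\leq pne^{-R^2}.
\]
\end{lemma}

\begin{proof}
Let $j_*$ be the first $j$ with $\|u^{(j)}\|>\delta/2$. Put $\vartheta_1=1$ and $\vartheta_r=1-\lambda_r$ for $r\geq2$. For $j\leq j_*$, the series $\Pi_ru^{(j)}$ equals
\[
\sum_{i=1}^j\vartheta_r^{\,j-i}\,\ind_{\{i\leq j_*\}}\;y_i\cdot\Pi_ra(u^{(i-1)}).
\]
For fixed $j\leq N$, the summands are martingale differences. Moreover $\sum_{i\leq j}\vartheta_r^{2(j-i)}\leq1/\lambda_r$; for $r=1$ this follows from $N\leq1/\lambda_1$. By \eqref{eq:Burkholder}, \eqref{eq:tails} and \eqref{eq:noise}, the sum has $L^q$ norm at most $Cq^2R^{-5}\delta$. Take $q=R^2$. Markov's inequality shows that the sum has norm at most $C\delta/R$ outside an event of probability $e^{-R^2}$. Outside the union of these events over $j$ and $r$, we get $\|u^{(j)}\|\leq Cp\delta/R<\delta/2$ for all $j\leq\min\{j_*,N\}$. Hence $j_*>N$.
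\end{proof}

We now turn power series into laws for the draft. Let $J=\lfloor R^2/16\rfloor$, and let $\He_\alpha$ be the Hermite polynomials, so that $\phi\He_\alpha$ has Fourier transform $(\ii t)^\alpha e^{-|t|^2/2}$. Put
\[
h_u:=\sum_{|\alpha|\leq J}u_\alpha\He_\alpha.
\]
In one variable, $\He_r(x)=\EE(x+\ii Z)^r$ gives $|\He_r(x)|\leq(|x|+\sqrt r)^r$. Therefore
\begin{equation}\label{eq:hu}
|h_u|\leq2^d\|u\|\ \text{ on }Q:=[-R/4,R/4]^d,\qquad\int h_u^2\phi=\sum_{|\alpha|\leq J}u_\alpha^2\,\alpha!\leq\|u\|^2.
\end{equation}
If $\|u\|\leq\delta$, let $f_u$ be the probability density proportional to $\phi(1+h_u\ind_Q)$. Otherwise let $f_u=\phi$. By \eqref{eq:hu}, the Cauchy--Schwarz inequality and $\int h_u\phi=0$,
\begin{equation}\label{eq:fu}
|f_u/\phi-1|\leq C\delta\ \text{ for all }u,\qquad\|f_u-\phi(1+h_u)\|_{L^1}\leq Ce^{-cR^2}\ \text{ for }\|u\|\leq\delta.
\end{equation}
Let $\GG_u$ be the law of a Gaussian block $\omega$ reweighted by $(f_u/\phi)(\bar\omega)$. Under $\GG_u$, the endpoint has density $f_u$. It is independent of the bridge $(\omega_k-k\bar\omega/m)_{k\leq m}$, whose law does not depend on $u$.

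\begin{lemma}[Exchange]\label{lem:exchange}
Let $\|u\|\leq\delta/2$. Let $\cV\sim\GG_u$ be independent of a $\mu$-block $\cX$. Let $\cY$ be a $\nu$-block and, given $\cY$ with endpoint $y$, let $\cV^+\sim\GG_{u^+_y}$. The pairs $(\cV,\cX)$ and $(\cY,\cV^+)$ can be coupled so that, outside an event of probability $Cn^{-K}$, the paths $\cV\oplus\cX$ and $\cY\oplus\cV^+$ have the same endpoint and are within distance $C\delta$.
\end{lemma}

\begin{proof}
Write $x=\bar\cX$ and $y=\bar\cY$. The endpoints of the two paths have densities
\begin{equation}\label{eq:densities}
s\mapsto\EE f_u(s-x)\qquad\text{and}\qquad s\mapsto\EE f_{u_y^+}(s-y).
\end{equation}
By \eqref{eq:noise}, $\|u_y^+\|\leq\delta$ when $|y|\leq R$, and $\|u_y^+\|\leq1+|y|$ always. By \eqref{eq:tails}, \eqref{eq:hu} and \eqref{eq:fu}, replacing each $f_v$ by $\phi(1+h_v)$ therefore changes both densities by at most $Ce^{-cR^2}$ in $L^1$.

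The Fourier transforms of the modified densities are $e^{-|t|^2/2}$ times the two sides of \eqref{eq:balance} at $\theta=\ii t$, with $u$ and $u_y^+$ truncated at degree $J$. For $|t|\leq R/2$, the truncation changes each side by at most $C\sum_{|\alpha|>J}2^{-|\alpha|}\leq Ce^{-cR^2}$, and the untruncated sides are equal. For $|t|>R/2$, each transform is bounded by
\[
C(J+1)^d\max\{1,|t|/R\}^Je^{-|t|^2/2}\leq Ce^{-|t|^2/4}.
\]
By Fourier inversion, the modified densities differ by at most $Ce^{-cR^2}$ uniformly. Both laws in \eqref{eq:densities} give mass at most $Ce^{-cR^2}$ to $\{|s|>2R\}$. Their total variation distance is thus at most $Ce^{-cR^2}$. Couple them maximally. For a large enough constant $B$, outside an event of probability $Cn^{-K}$ the two endpoints have a common value $s$ with $|s|\leq B\sqrt R$.

Condition $\cV\oplus\cX$ to end at such an $s$. The law of $\cX$ is then that of a $\mu$-block reweighted by $f_u(s-\bar\cX)$. The block $\cV$ is an independent Gaussian bridge plus the linear path ending at $s-\bar\cX$. By \eqref{eq:fu} and Lemma~\ref{lem:pinned}, we can replace $\cX$ by $\omega\sim\Gamma_s$ within distance $C\delta$, outside an event of probability $Cn^{-K}$. Keep the bridge of $\cV$ and move its endpoint to $s-\bar\omega$. The concatenation moves by at most $2\|\cX-\omega\|_\infty$. It becomes a rescaled Gaussian walk of $2m$ steps conditioned to end at $s$.

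The same argument applies to $\cY\oplus\cV^+$, with $w(y)=(f_{u_y^+}/\phi)(s-y)$ in Lemma~\ref{lem:pinned}, and leads to the same conditioned Gaussian walk. Gluing the two couplings along this walk proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
If $\ell\leq L$, the lookahead is no restriction, and two applications of \eqref{eq:uniformKMT} suffice. If $L\leq R^5$, then $T$ is at most a fixed power of $R$, so no admissible $\ell$ exists once $C$ is large. Assume therefore that $R^5<L<\ell$. Put $m=\lfloor L/2\rfloor$ and $N=\lceil\ell/m\rceil$. Continue $X$ beyond time $\ell$ with auxiliary steps, and cut it into rescaled blocks $\cX_1,\cX_2,\dots$. Suppose for the moment that $\delta$ satisfies \eqref{eq:standing} and that $N\leq\zeta^{-2^{p-1}}$. The second condition implies \eqref{eq:zeta}. We use the lemmas with $K+2$ in place of $K$.

By \eqref{eq:uniformKMT}, generate from $\cX_1$ a Gaussian block $\cV_1\sim\GG_0$ within distance $C\delta$, outside an event of probability $n^{-K-2}$. Suppose that $\cY_1,\dots,\cY_{j-1}$ and $\cV_j$ have been generated from $\cX_1,\dots,\cX_j$. Suppose also that the $\cY_i$ are independent $\nu$-blocks, and that the conditional law of $\cV_j$ given them is $\GG_{u^{(j-1)}}$. Here $u^{(j-1)}$ is computed from their endpoints as in Lemma~\ref{lem:stable}.

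The block $\cX_{j+1}$ is independent of all these variables. If $\|u^{(j-1)}\|\leq\delta/2$, generate $(\cY_j,\cV_{j+1})$ from $(\cV_j,\cX_{j+1})$ by the coupling of Lemma~\ref{lem:exchange}. Otherwise, draw an independent $\nu$-block $\cY_j$ and then $\cV_{j+1}\sim\GG_{u^{(j)}}$. In both cases the induction hypothesis is preserved. Hence the $\cY_j$ form a walk with exactly the law of $Y$. Since $\cY_j$ uses only $\cX_1,\dots,\cX_{j+1}$, the lookahead is at most $2m\leq L$.

By Lemmas~\ref{lem:stable} and~\ref{lem:exchange}, the first draft and all $N$ exchanges succeed outside an event of probability $n^{-K}$. Consider the path
\[
\cY_1\oplus\dots\oplus\cY_{j-1}\oplus\cV_j\oplus\cX_{j+1}\oplus\cX_{j+2}\oplus\cdots.
\]
For $j=1$ it is within $C\delta$ of $X/\sqrt m$. A successful exchange changes it only in blocks $j$ and $j+1$, and there by at most $C\delta$. Thus $\max_{k\leq\ell}|X_k-Y_k|\leq C_1\delta\sqrt m$, where $C_1=C_1(\mu,\nu,K)$.

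Choose $\delta=\min\{\Delta/(C_1\sqrt m),1/R\}$. Then \eqref{eq:standing} holds provided that $\Delta\geq C_1R$. Since $\Delta\leq\sqrt L$, we also have $\delta\geq c\Delta/(R\sqrt m)$. Consequently
\[
m\,\zeta^{-2^{p-1}}\geq c\,m\big(\Delta\,m^{(p-3)/2}R^{-p-11}\big)^{2^{p-1}}\geq c\,T\,R^{-(p+11)2^{p-1}}.
\]
If the constant $C$ in the statement is large enough, the right-hand side is at least $2\ell\geq mN$. This verifies the remaining assumption.
\end{proof}

We turn to the lower bound, which does not use the preceding lemmas.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Since $T\geq L$, we may assume that $n\geq2L$. Put
\[
N=\lfloor n/L\rfloor-1\geq\frac n{3L},\qquad\delta=\frac\Delta{\sqrt L},\qquad\varepsilon=L^{1-p/2}.
\]
Then $\varepsilon\leq\delta\leq1$ and $(\delta/\varepsilon)^{2^{p-1}}=T/L$. Let $x_j$ and $y_j$ be the increments of $X$ and $Y$ over $[(j-1)L,jL]$, divided by $\sqrt L$. Set
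\[
D_j=\sum_{i\leq j}(x_i-y_i),\qquad V_j=D_j+x_{j+1}=D_{j+1}+y_{j+1}.
\]
Let $\cF_j=\sigma(y_1,\dots,y_j)$ and $\mathcal G_j=\cF_j\vee\sigma(x_1,\dots,x_{j+1})$. By \eqref{eq:lookahead}, $x_{j+2}$ is independent of $\mathcal G_j$. Let $\chi$ be the indicator of $\{\max_{k\leq n}|X_k-Y_k|\leq\Delta\}$.

We compute with power series in $\theta$ modulo terms of degree greater than $p$, and measure them by the Euclidean norm of their coefficients. A subscript $r$ denotes the part of degree $r$. Define
\[
A(x):=\frac{e^{\theta\cdot x}}{\EE e^{\theta\cdot y_1}}.
\]
Uniformly in $L$, we have $A_0=1$ and $|A_r(x)|\leq C(1+|x|)^r$. Comparing cumulants gives
\[
\EE A(y_j)=1,\qquad\EE A(x_j)=1+\varepsilon\kappa,
\]
where $\kappa\neq0$ is a homogeneous polynomial of degree $p$ that does not depend on $L$. For $0\leq j\leq N$, let
\[
Z_j:=A(V_j)-A(y_{j+1})=(e^{\theta\cdot D_{j+1}}-1)A(y_{j+1}),\qquad U_j:=\EE[\chi Z_j\mid\cF_j].
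\]
When $\chi=1$ we have $|D_{j+1}|\leq\delta$. Since $y_{j+1}$ is independent of $\cF_j$, it follows that
\begin{equation}\label{eq:Ubound}
U_{j,0}=0,\qquad|U_j|\leq C\delta.
\end{equation}

For $0\leq j<N$, the relation $V_{j+1}+y_{j+1}=V_j+x_{j+2}$ gives $A(V_{j+1})A(y_{j+1})=A(V_j)A(x_{j+2})$. Hence, on $\{\chi=1\}$,
\begin{equation}\label{eq:pathwise}
Z_{j+1}A(y_{j+1})=Z_j+\varepsilon\kappa+\xi_j-\xi_j',
\end{equation}
where
\[
\xi_j=\ind_{\{|D_j|\leq\delta\}}A(V_j)\big(A(x_{j+2})-\EE A(x_{j+2})\big),\qquad\xi_j'=A(y_{j+1})\big(A(y_{j+2})-1\big).
\]
The variable $\xi_j$ is $\mathcal G_{j+1}$-measurable and centered given $\mathcal G_j$. The variable $\xi_j'$ is $\cF_{j+2}$-measurable and centered given $\cF_{j+1}$. By \eqref{eq:tails}, both have $L^q$ norm at most $Cq^p$.

We first bound the bias that the factor $\chi$ gives to these martingale differences. Let $v_j$ be the $\cF_j$-measurable unit vector in the direction of $\EE[\chi\xi_j\mid\cF_j]$, or $0$ if this vanishes. The sum $\sum_jv_j\cdot\xi_j$ is a centered martingale. By H\"older's inequality and \eqref{eq:Burkholder},
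\[
\sum_{j<N}\EE\big|\EE[\chi\xi_j\mid\cF_j]\big|=\EE\Big[(\chi-1)\sum_{j<N}v_j\cdot\xi_j\Big]\leq C\eta^{1-1/q}q^{p+1}\sqrt N.
\]
The same bound holds for $\xi_j'$. Taking $q=2+\log(1/\eta)$, or $q=2$ if $\eta=0$, we find that $E_j:=\EE[\chi(\xi_j-\xi_j')\mid\cF_j]$ satisfies
\begin{equation}\label{eq:bias}
\frac1N\sum_{j<N}\EE|E_j|\leq C\beta,\qquad\beta:=\frac{\eta\log^{p+1}(e/\eta)}{\sqrt N}.
\end{equation}

Multiply \eqref{eq:pathwise} by $\chi$, condition on $\cF_j$, and take the part of degree $r$. This gives
\begin{equation}\label{eq:drift}
\EE[U_{j+1,r}\mid\cF_j]-U_{j,r}=\ind_{\{r=p\}}\,\varepsilon\kappa\,\EE[\chi\mid\cF_j]+b_{j,r},
\end{equation}
where
\[
b_{j,r}=E_{j,r}-\sum_{l=1}^{r-1}\EE\big[U_{j+1,l}\,A_{r-l}(y_{j+1})\mid\cF_j\big].
\]
Define
\[
\sigma_r^2:=\frac1N\sum_{j<N}\EE\big|U_{j+1,r}-\EE[U_{j+1,r}\mid\cF_j]\big|^2.
\]
Each $A_{r-l}(y_{j+1})$ is centered and independent of $\cF_j$. So we may center $U_{j+1,l}$ conditionally in the formula for $b_{j,r}$. The Cauchy--Schwarz inequality and \eqref{eq:bias} then yield
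\begin{equation}\label{eq:bbound}
\frac1N\sum_{j<N}\EE|b_{j,r}|\leq C\Big(\beta+\sum_{l=1}^{r-1}\sigma_l\Big).
\end{equation}
For $r<p$, equation \eqref{eq:drift} implies
\[
\EE|U_{j+1,r}|^2\geq\EE|U_{j,r}|^2+2\EE[U_{j,r}\cdot b_{j,r}]+\EE\big|U_{j+1,r}-\EE[U_{j+1,r}\mid\cF_j]\big|^2.
\]
Sum over $j$, and use \eqref{eq:Ubound} and \eqref{eq:bbound}. With $z:=1/N+\beta/\delta$, we obtain
\[
(\sigma_r/\delta)^2\leq C\Big(z+\sum_{l=1}^{r-1}\sigma_l/\delta\Big),\qquad1\leq r<p.
\]
If $z\leq1$, induction on $r$ gives $\sigma_r\leq C\delta z^{2^{-r}}$. Averaging the expectation of \eqref{eq:drift} over $j$ for $r=p$ then gives
\[
\varepsilon|\kappa|(1-\eta)\leq C\Big(\frac\delta N+\beta+\sum_{l=1}^{p-1}\sigma_l\Big)\leq C\delta z^{2^{1-p}}.
\]
If $z>1$, the inequality between the outer terms holds because $\varepsilon\leq\delta$. In both cases $(1-\eta)^{2^{p-1}}\leq CTz/L$. Substituting the values of $z$, $\beta$ and $\delta$, and using $N\geq n/(3L)$, gives \eqref{eq:lower}.
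\end{proof}

Two more lemmas are needed to go beyond time $T$. We write $\KL$ for relative entropy.

\begin{lemma}[One round]\label{lem:round}
Let $n,L,\Delta,\ell$ be as in Proposition~\ref{prop:upper}, with $\Delta/\ell$ sufficiently small, and let $v\in\R^d$. From $(X_k)_{k\leq\ell}$ one can construct, with lookahead $L$, a walk $(\tilde Y_k)_{k\leq\ell}$ whose steps are i.i.d.\ with a law $\tilde\nu$ equivalent to $\nu$, such that $\ell\,\KL(\tilde\nu\,|\,\nu)\leq C\Delta^2/\ell$. Outside an event of probability $n^{-K}+2de^{-c\Delta}$,
\begin{equation}\label{eq:round}
\max_{k\leq\ell}|v+X_k-\tilde Y_k|\leq|v|+2\Delta,\qquad|v+X_\ell-\tilde Y_\ell|\leq\max\{|v|,2\Delta\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose a ball $E$ such that $\nu(\,\cdot\mid E)$ has an invertible covariance matrix $\Sigma$, and let $x_E$ be its mean. Put $\psi(x)=\nu(E)^{-1}\Sigma^{-1}(x-x_E)\ind_E(x)$. Let $b=v/\ell$ if $|v|\leq2\Delta$, and $b=2\Delta v/(\ell|v|)$ otherwise. Then $\tilde\nu=(1+b\cdot\psi)\nu$ is a probability measure equivalent to $\nu$. It has mean $b$, and $\KL(\tilde\nu\,|\,\nu)\leq\int(b\cdot\psi)^2\,\rd\nu\leq C\Delta^2/\ell^2$.

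Construct $Y$ by Proposition~\ref{prop:upper}. Change each of its steps independently by a maximal coupling of $\nu$ with $\tilde\nu$. A step changes with probability $O(|b|)$, and only within $E$. The changes are therefore i.i.d.\ and bounded, with mean $b$ and second moment $O(|b|)$. Since $\ell|b|\leq2\Delta$, the maximal form of Bernstein's inequality, applied to each coordinate, gives
\[
\PP\Big(\max_{k\leq\ell}|\tilde Y_k-Y_k-kb|>\Delta\Big)\leq2de^{-c\Delta}.
\]
Outside the two exceptional events, $v+X_k-\tilde Y_k$ is within $2\Delta$ of $v-kb$. Finally, $|v-kb|\leq|v|$ and $|v-\ell b|=(|v|-2\Delta)_+$.
\end{proof}

\begin{lemma}[Sequential correction of a law]\label{lem:repair}
Let $P$ and $\tilde P$ be equivalent laws on $(\R^d)^N$, and let $\tilde y\sim\tilde P$. One can construct $y\sim P$, with each $y_k$ a function of $\tilde y_1,\dots,\tilde y_k$ and of independent auxiliary variables, so that
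\[
\PP(y\neq\tilde y)\leq4\,\KL(\tilde P\,|\,P)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $P_k$ and $\tilde P_k$ be the laws of the first $k$ coordinates. Put $Z_0=1$, $Z_k=\rd P_k/\rd\tilde P_k$ and $I_k=\min_{j\leq k}Z_j$. The measure $\varrho_k=P_k-I_k\tilde P_k$ is nonnegative. Disintegrate it into its marginal $\varrho_k^-$ on the first $k-1$ coordinates and a probability kernel $\mathcal K_k$ for the last one.

Let $U$ be an independent uniform variable on $[0,1]$. If $U\leq I_k(\tilde y)$, set $y_k=\tilde y_k$. Otherwise, draw $y_k$ from $\mathcal K_k(y_1,\dots,y_{k-1};\cdot)$. Suppose that $(y_i)_{i<k}\sim P_{k-1}$. On $\{U\leq I_k(\tilde y)\}$ every coordinate so far has been copied, so the law of $(y_i)_{i\leq k}$ restricted to this event is $I_k\tilde P_k$. By subtraction, the law of $(y_i)_{i<k}$ restricted to the complement is $\varrho_k^-$. The restricted law of $(y_i)_{i\leq k}$ there is thus $\varrho_k$. The two parts add up to $P_k$, and $y\sim P$ by induction.

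Under $\tilde P$, the process $(1-\sqrt{Z_k})_+$ is a submartingale. By Doob's inequality,
\[
\PP(y\neq\tilde y)\leq\int(1-I_N)\,\rd\tilde P\leq2\int\max_k\big(1-\sqrt{Z_k}\big)_+\,\rd\tilde P\leq4\Big(\int\big(1-\sqrt{Z_N}\big)^2\,\rd\tilde P\Big)^{1/2}.
\]
The last integral equals $2\int(1-\sqrt{Z_N})\,\rd\tilde P$, which is at most $-\int\log Z_N\,\rd\tilde P=\KL(\tilde P\,|\,P)$.
\end{proof}

The results of Section~\ref{sec:intro} now follow by chaining rounds.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Part (a) is Proposition~\ref{prop:upper} with $\ell=n$.

For the lower bound in (b), consider a coupling with failure probability $\eta\leq1/2$. If $n\geq CT$ with $C$ large, the term $T/n$ in \eqref{eq:lower} can be absorbed by the left-hand side. Hence
\[
\eta\log^{p+1}(e/\eta)\geq c\,\Delta\sqrt n/T\geq c\,n^{-1/2}.
\]
For large $n$ this forces $\eta\geq1/n$, and then $\eta\geq c(\log n)^{-p-1}\Delta\sqrt n/T$.

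For the upper bound, let $\ell=\lfloor T(\log n)^{-C'}\rfloor$. Choose $C'$ so large that Proposition~\ref{prop:upper} applies with tolerance $\Delta/4$ and $K=3$. If $\ell<\Delta\sqrt n$, the bound follows from $\pi\leq1$. Otherwise, run Lemma~\ref{lem:round} with tolerance $\Delta/4$ on $\lceil n/\ell\rceil\leq2n/\ell$ consecutive intervals of length $\ell$. In each round, use fresh auxiliary variables and take for $v$ the current value of $X-\tilde Y$. This value is independent of the steps of $X$ in that round, so the lemma applies conditionally on the earlier rounds.

Outside an event of probability $1/n$, the bounds \eqref{eq:round} hold in all rounds. Every round then starts with $|v|\leq\Delta/2$, and $\max_{k\leq n}|X_k-\tilde Y_k|\leq\Delta$. By the chain rule and the convexity of relative entropy, the steps of $\tilde Y$ have relative entropy at most $Cn\Delta^2/\ell^2$ with respect to i.i.d.\ steps of law $\nu$. Lemma~\ref{lem:repair} produces a walk $Y$ with the exact law and the same lookahead. Therefore
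\[
\pi(n,L,\Delta)\leq\frac1n+\frac{C\Delta\sqrt n}\ell\leq(\log n)^C\,\frac{\Delta\sqrt n}T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $\alpha=\min\{1,\gamma+1/2\}$, and apply Theorem~\ref{thm:finite} with $K=\gamma$ and $\Delta=B\log n$. Then $T$ equals $L^\rho$ up to a power of $\log n$. Take $L_\pm=\lfloor n^{\alpha/\rho}(\log n)^{\pm C'}\rfloor$ with $C'$ large. For $L_+$ we have $\pi\leq n^{-\gamma}$, by part (a) if $\gamma\geq1/2$ and by part (b) if $\gamma<1/2$. For $L_-$, part (b) gives $\pi>n^{1/2-\alpha}\geq n^{-\gamma}$. The result follows because $\pi$ is nonincreasing in $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
(a) Up to a large fixed time, let $\tilde Y$ be a walk with step law $\nu$ independent of $X$. From then on, chain rounds as in the proof of Theorem~\ref{thm:finite}. For the round that starts at time $k$, use Lemma~\ref{lem:round} with
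\[
K=2,\qquad n=k,\qquad L=\lfloor L(k)\rfloor,\qquad\Delta=B\log k,\qquad\ell=\lfloor\sqrt k\,(\log k)^4\rfloor,
\]
where $B$ is a large constant. These parameters are admissible if the constant $C$ in the theorem is large, because $T\geq\lfloor L(k)\rfloor^\rho$. The exceptional probabilities are summable, so almost surely \eqref{eq:round} holds in all but finitely many rounds. Hence $|X_k-\tilde Y_k|=O(\log k)$ almost surely. As $L$ is increasing, $\tilde Y_k$ uses $X$ only up to time $k+L(k)$.

Call the union of the rounds that start in $[2^i,2^{i+1})$ the $i$-th epoch. Given the earlier steps of $\tilde Y$, its steps in this epoch have relative entropy at most
\[
C\,\frac{2^i\,i^2}{(2^{i/2}i^4)^2}=Ci^{-6}
\]
with respect to i.i.d.\ steps of law $\nu$. Apply Lemma~\ref{lem:repair} to this conditional law in each epoch, with fresh auxiliary variables. The corrected steps are i.i.d.\ with law $\nu$, conditionally on the earlier steps of $\tilde Y$ and on the variables used in earlier corrections. They therefore define a walk $Y$ with step law $\nu$ and lookahead $L$. The steps of $Y$ and $\tilde Y$ differ in the $i$-th epoch with probability at most $Ci^{-3}$. By the Borel--Cantelli lemma, $Y-\tilde Y$ is eventually constant, which proves (a).

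(b) Up to time $n$, the coupling has a constant lookahead $L_n$ of order $n^{1/(2\rho)}(\log n)^{-C}$. Fix $B\geq1$ and take $\Delta=B\log(n+1)$, so that $1\leq\Delta\leq\sqrt{L_n}$ for large $n$. If $C>2^{p-1}/\rho$, then $T(L_n,\Delta)=o(\sqrt n)$. The function $\eta\log^{p+1}(e/\eta)$ is bounded on $[0,1]$, so Proposition~\ref{prop:lower} gives
\[
\PP\Big(\max_{k\leq n}|X_k-Y_k|\leq B\log(n+1)\Big)\longrightarrow0.
\]
Thus $\sup_k|X_k-Y_k|/\log(k+1)>B$ almost surely. Letting $B\to\infty$ along the integers proves (b).
\end{proof}

\section*{Data Availability Statement}

This work uses no data.

\end{document}
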